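# FOUR TRANSMITTERS ARE NECESSARY AND SUFFICIENT FOR PHASELESS SUPER-RESOLUTION AT A FIXED NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple illumination phaseless super-resolution, a few coherent transmitters illuminate a scene and $2K+1$ receivers record only intensities. Without noise, two transmitters determine every well-separated scene whose field has no zeros on the array. We determine how many are needed with noise. Under Gaussian or Poisson noise of level $\sigma$, the optimal mean-squared error for fields bounded above and away from zero is of order $\min(1,\sigma^2K)$ with two transmitters, $\min(1,\sigma^2\log K)$ with three, and $\sigma^2$ with four or more. The lower bounds hold for all transmitter positions on the half-wavelength grid, all masks of bounded total power and all estimators. For i.i.d. Gaussian amplitudes, the four-transmitter bound needs no lower bound on the field, and it holds for any number of separated targets at arbitrary off-grid locations. Four transmitters therefore recover the field as accurately, up to a constant, as receivers that measure phase, however large the array is.

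***Index Terms*—** Super-resolution, phase retrieval, direction of arrival, synchronization, photon noise.

## 1. Introduction

Phaseless super-resolution asks for a train of spikes given only the magnitudes of low-frequency Fourier coefficients. Jaganathan et al. [1] solved the noiseless problem with three masks, and Cho et al. [2] extended the solution off the grid. Salehi, Jaganathan and Hassibi [3] showed that such masks are produced by switching on pairs of transmitters, and that three transmitters with co-prime offsets may be used. All three guarantees assume exact data and a field with no zeros on the array. Robustness to noise is supported in [3] by simulations with $29$ receivers.

The known stability guarantees either use much richer illumination or deteriorate as the array grows.

- PhaseLift succeeds, and is stable up to logarithmic factors, with $O(\log n)$ random masks in dimension $n$ [4, 5]. Synthesizing such a mask takes order $n$ transmitters.
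- The expander construction of [6] uses order $\log n$ offsets.
- For masks built from neighbouring transmitters, the error bounds grow polynomially with $n$ [7], and for worst-case noise they must [8].
- Brady et al. [9] approach the shot-noise limit in simulations, using order $n\log n$ measurements from a random network of interferometers.

Here we show that a fixed number of transmitters gives an error independent of the array size, and that the smallest such number is four. The reason is that $T$ transmitters measure phase differences along a graph that looks locally like $\mathbb Z^{T-1}$, even though the array is a line. For phase differences with homogeneous independent noise, the logarithmic error on a planar grid is classical [10], and Abbe et al. [11] proved that synchronization at small constant noise is possible on $\mathbb Z^3$ but not on $\mathbb Z^2$.

Their theorem does not cover our problem. The noise on each edge depends on the unknown field, which is strongly correlated and may be far below the noise level at a positive fraction of the receivers. The graph is also only a thin slab. We handle both difficulties with a block-averaging estimator that runs in nearly linear time.

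Section 2 states the results, and Section 3 applies them. Sections 4 and 5 prove the two theorems. The auxiliary lemmas are proved in Section 6, after the references.

## 2. Main Result

Let $x=\sum_{j=1}^k a_j\delta_{t_j}$ be a complex measure on $\mathbb R/\mathbb Z$, with field
$$y[m]=\sum_j a_je^{-2\pi i mt_j}.$$
As in [3], a transmitter at the integer offset $l$ applies the mask $D^{(l)}$. This mask multiplies $x$ by $e^{2\pi ilt}$, and so turns $y[m]$ into $y[m-l]$.

A *design with $T$ transmitters* consists of integers $l_0,\dots,l_{T-1}$ and any finite number of masks $D_r=\sum_a c_{r,a}D^{(l_a)}$. Its *power* is $\sum_r(\sum_a|c_{r,a}|)^2$. The intensities are
$$Z[m,r]=\Big|\sum_a c_{r,a}\,y[m-l_a]\Big|^2,\qquad -K\le m\le K .$$
They are observed with independent noise of known level $0<\sigma\le1$, in either of the forms
$$Z[m,r]+\sigma\,\mathcal N(0,1)\qquad\text{or}\qquad \sigma^2\,\mathrm{Poisson}\big(Z[m,r]/\sigma^2\big).$$
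All results hold for both forms.

We estimate the field on all but a vanishing fraction of the aperture. With $K'=\lfloor K-K/\log K\rfloor$, put
$$\mathrm{MSE}(\hat y)=\min_{\theta}\frac1{2K'+1}\sum_{|m|\le K'}\big|\hat y[m]-e^{i\theta}y[m]\big|^2 .$$
The benchmark is $\sigma^2$, the error of receivers that measure $y[m]$ itself with noise of level $\sigma$.

### 2.1. Contribution

We use four transmitters, at $0,l_1,l_2,l_3$, and the ten masks
$$I,\qquad I+\omega^rD^{(l_a)}\quad(a=1,2,3;\ r=0,1,2),\qquad \omega=e^{2\pi i/3}. \tag{1}$$
Call a scene *Gaussian* if its locations are arbitrary fixed points and its amplitudes $a_j\sim\mathcal{CN}(0,p_j)$ are independent, with $\sum_jp_j=1$.

**Theorem 2.1.** *There is a numerical constant $C_0$, and for each $A\ge1$ there are positive constants $C,\sigma_0,K_0$, such that the following holds for $K\ge K_0$ and $\sigma\le\sigma_0$. Assume one of these conditions:*

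1. *The scene is fixed, and $1\le|y[m]|\le A$ for $|m|\le K$.*
2. *The scene is the sum of a fixed scene, whose field is bounded by $A$, and a Gaussian scene with $\sum_{t_j\in S}p_j\le(\log K)^{-C_0}$ for every arc $S$ of length $1/K$.*
3. *The scene is Gaussian, and $k\le K^{1/40}$.*

*Then the masks (1), with the offsets and the estimator of Section 4, give*
$$\mathbb P\big(\mathrm{MSE}(\hat y)>C\sigma^2/\eta\big)\le\eta+C/\log K\qquad\text{for all }\eta\in(0,1).$$

Under Conditions 1 and 2, the offsets are drawn at random, independently of the scene. After the data are read, the estimator takes $K(\log K)^{O(1)}$ operations. Under Condition 3, the offsets are deterministic and the estimator solves five convex programs. Neither estimator is given $k$, the $t_j$ or the $p_j$.

If the targets are $1/K$-separated and $p_j=1/k$, then Condition 2 or Condition 3 holds for **every** $k$.

The second theorem shows that neither the number four nor the rate $\sigma^2$ can be improved. Put
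$$\rho_2=K,\qquad\rho_3=\log K,\qquad\rho_T=1\quad(T\ge4).$$

**Theorem 2.2.** *Fix $\kappa\ge1$, $P>0$ and $\eta\in(0,1)$, and let $K$ be large. Take $k=\lfloor K/\kappa\rfloor$ targets at $t_j=j/k$, so that the separation is at least $\kappa/K$. Let $y[0],\dots,y[k-1]$ be i.i.d., either uniform on the unit circle or $\mathcal{CN}(0,1)$. For every design with $T$ transmitters and power at most $P$, and every estimator,*
$$\mathbb P\big(\mathrm{MSE}(\hat y)\ge c\min(1,\sigma^2\rho_T)\big)\ge1-\eta,$$
*where $c=c(\kappa,P,\eta)>0$. Conversely, for each $T\ge2$, a design of power at most $37$ achieves $\mathrm{MSE}\le C(A,\eta)\min(1,\sigma^2\rho_T)$ with probability at least $1-\eta$ on each scene satisfying Condition 1.*

The two laws in Theorem 2.2 fall under Conditions 1 and 2 respectively. For the offsets $l_1=2$, $l_2=3$ simulated in [3], the proof gives the stronger lower bound $c\min(1,\sigma^2K)$.

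**Remark.** The randomness of the noise is essential. By the pigeonhole principle, some integer $0<j<K$ makes every $j(l_a-l_0)/K$ lie within $O(K^{-1/(T-1)})$ of an integer. The intensities of $\delta_0$ and $\delta_{j/K}$ then differ by $O(PK^{-1/(T-1)})$, while the MSE between their fields is at least $1$. So Theorem 2.1 cannot follow from a bound on a condition number.

**Remark.** The constants are large and have not been optimized. The lower bounds concern integer offsets and scenes with order $K$ targets. Very sparse scenes can be estimated more accurately, as Section 4.5 shows.

## 3. Applications

### 3.1. Phaseless Direction of Arrival Estimation

In the arrangement of [3], the receivers are half a wavelength apart, and the offset $l$ corresponds to a transmitter $l$ half-wavelengths from the origin. A target at angle $\theta_j$ has $t_j=\frac12\sin\theta_j$, up to the sign convention. Gaussian amplitudes are the usual Rayleigh model for fluctuating targets.

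Candès and Fernandez-Granda [12, Theorem 1.2] proved the following. Suppose $x$ is $2/K'$-separated and its Fourier partial sum of degree $K'$ is known to within $\delta$ in $L^1$. Then any measure $\hat x$ of least total variation consistent with this information satisfies
$$\|F_f*(\hat x-x)\|_{L^1}\le C(f/K')^2\delta ,$$
where $F_f$ is the Fejér kernel of any degree $f>K'$. By Parseval's identity, our estimate provides $\delta\le\sqrt{(2K'+1)\,\mathrm{MSE}}$ for the measure $e^{i\theta}x$.

**Corollary 3.1.** *If the scene in Theorem 2.1 is $2/K'$-separated, then with probability at least $1-\eta-C/\log K$, total variation minimization applied to $\hat y$ gives*
$$\min_\theta\|F_f*(\hat x-e^{i\theta}x)\|_{L^1}\le C(f/K')^2\,\sigma\sqrt{K/\eta}\qquad\text{for all }f>K'.$$

This has the same order as the guarantee in [12, Corollary 1.3] for noisy samples that include the phase.

### 3.2. Coherent Diffraction Imaging

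Here each transmitter is a tilted plane wave [3], and the Poisson model delivers order $\sigma^{-2}$ photons per pixel. Fix a small target accuracy, and consider fields satisfying Condition 1. By Theorem 2.2, the required number of photons per pixel is of order $K$ with two plane waves, $\log K$ with three, and $1$ with four. By Theorem 2.1, the constant dose also suffices for speckle fields, despite their dark spots. No reference beam is used.

## 4. Proof of Theorem 2.1

Under Conditions 1 and 2, the proof has three steps:

1. The intensities are converted into phase differences, with symmetric errors, on a slab of $\mathbb Z^3$.
2. Averaging over three-dimensional blocks reduces the errors by a power of $\log K$.
3. The blocks are synchronized along a planar grid, which costs a smaller power of $\log K$.

Condition 3 is treated in Section 4.5.

Write $H=\log K$. Constants may depend on $A$, except in the lemmas, where they are numerical. Angles lie in $\mathbb R/2\pi\mathbb Z$, and $|\alpha|$ is the distance from $\alpha$ to $0$. We often use $|\arg(1+z)|\le\pi|z|$.

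Edge functions are antisymmetric. We write $\psi(\gamma)$ for the sum of $\psi$ along a path $\gamma$, and $d\phi(u,u')=\phi(u')-\phi(u)$. A random edge function $\xi$ is *symmetric* if $\xi$ and $-\xi$ have the same law. It is *local* if its values on every matching are mutually independent.

### 4.1. Phase Differences

Let $V[m]$ be the observation under the mask $I$. For receivers $m'$ and $m=m'+l_a$, put
$$\zeta=y[m]\overline{y[m']},\qquad S=|y[m]|^2+|y[m']|^2 .$$
The three masks with offset $l_a$ give the intensities $S+2\operatorname{Re}(\omega^{-r}\zeta)$ at $m$. From these we form an estimate $U=U(m',m)$ of $\zeta$.

For Gaussian noise, let $U$ be one third of the sum of the three observations weighted by $\omega^r$. Then $U-\zeta$ is a circular Gaussian variable.

For Poisson noise this formula need not give a symmetric phase error, and a bias would accumulate along long paths. Instead, give each photon of exposure $r$ an independent random angle $\alpha$ with density $(1+\cos(\alpha-2\pi r/3))/2\pi$. The angles from the three exposures form a Poisson process with intensity
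$$\frac{3}{2\pi\sigma^2}\big(S+|\zeta|\cos(\alpha-\arg\zeta)\big),$$
which is symmetric about $\arg\zeta$. Put $U=\frac23\sigma^2\sum e^{i\alpha}$, so that $\mathbb EU=\zeta$. If $U=0$, draw $\arg U$ uniformly.

In both cases set $U(m,m')=\overline{U(m',m)}$, and write
$$\psi=\arg U=d\phi+\xi,\qquad\phi=\arg y .$$
Given $y$, the following properties hold.

- The variables $V$ and $U$ at distinct receivers and edges are independent and unbiased. The law of each depends only on the field at its own receivers.
- Each $\xi_e$ is symmetric.
- The normalized errors
$$\frac{\big|V[m]-|y[m]|^2\big|}{\sigma(1+|y[m]|)},\qquad\frac{|U-\zeta|}{\sigma(1+|y[m]|+|y[m']|)}\tag{2}$$
have $p$th moments at most $C_p$ for every $p$.

For Poisson noise, the last property holds because a centered Poisson sum of unit vectors with mean count $\nu$ has $L^p$ norm at most $C_p(1+\sqrt\nu)$.

### 4.2. Three Tools

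For offsets $l=(l_1,l_2,l_3)$, attach the receiver $\langle l,u\rangle$ to each $u\in\mathbb Z^3$ with $|\langle l,u\rangle|\le K$. The vertices and edges of this slab then carry $y_u$, $V_u$, $U$ and $\psi$.

The first tool avoids dark receivers. Tile $\mathbb Z^3$ by $2\times2\times2$ cubes, and order the vertices by $V_u$, breaking ties by a fixed rule. The *leader* of a cube $Q$ is its brightest vertex. Let $\phi_0(Q)$ be the true phase there.

In the union of two adjacent cubes $Q,Q'$, discard the two dimmest vertices. The $4\times2\times2$ grid is 3-connected, so a path of retained vertices joins the two leaders. Let $\psi_0(Q,Q')$ be the sum of $\psi$ along a shortest such path, chosen by a fixed rule. Write $\psi_0=d\phi_0+\xi_0$.

Each $u\in Q$ has a retained neighbour $u'$. With $\gamma$ a shortest retained path from the leader of $Q$ to $u'$, put
$$Y_u=U(u',u)\,\max(V_{u'},\sigma)^{-1/2}\,e^{i\psi(\gamma)} .$$

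**Lemma 4.1.** *Let $\mu$ be the minimum of $1$ and the third smallest value of $|y|$ on $Q\cup Q'$. Let $W$ be $1$ plus the largest of the errors (2) there. Then*
$$|\xi_0(Q,Q')|\le\frac{C\sigma W}{\mu^2},\qquad\big|Y_u-y_ue^{-i\phi_0(Q)}\big|\le\frac{C\sigma W^3(1+|y_u|)}{\mu^2}.$$

The second tool is where three dimensions are needed. Its construction is modeled on Balaban's averaging of lattice gauge fields [13].

**Lemma 4.2.** *Tile $\mathbb Z^3$ by blocks of side $b\ge2$. From an edge function $\psi$ one can compute, in $b^{O(1)}$ operations per block, angles $g(u)$ and an edge function $\Psi$ on the lattice of blocks with the following property. If $\psi=d\phi+\xi$, there are angles $\Phi(X)$ such that*
$$g(u)=\phi(u)-\Phi(X)+z(u)\quad(u\in X),\qquad\Psi=d\Phi+\Xi .$$
*The errors $z(u)$ and $\Xi(X,X')$ are odd functions of the restrictions of $\xi$ to $X$ and $X\cup X'$, respectively. If these restrictions are symmetric and local, with $\|\xi_e\|_{L^2}\le v$, then*

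- *(a) $\|z(u)\|_{L^2}\le Cb^3v$ and $\|\Xi(X,X')\|_{L^2}\le Cbv$;*
- *(b) $\|\Xi(X,X')\|_{L^2}\le C_1(b^{-1/2}v+b^2v^2)$;*
- *(c) $\mathbb P(|\Xi(X,X')|\ge1/4)\le6\exp(6b^3v-cb^2)$.*

The third tool is ordinary least-squares phase unwrapping.

**Lemma 4.3.** *Let $\psi=d\phi+\xi$ on the grid $\{-N,\dots,N\}^2$, $N\ge2$, with real errors $|\xi_e|<\pi/4$. From $\psi$ one can compute, in $O(N^2\log N)$ operations, the angles*
$$\hat\phi(u)=\phi(u)-\phi(0)+\sum_e f_u(e)\xi_e ,$$
*where the weights $f_u$ are deterministic and $\sum_ef_u(e)^2\le C\log N$.*

### 4.3. The Offsets and the Blocking

Fix an integer $b\ge2$ with $C_1b^{-1/2}\le1/4$, and put
$$J=\lceil4\log_2H\rceil,\qquad s=2b^J\lceil H\rceil,\qquad L=\Big\lfloor\frac K{10sH}\Big\rfloor .$$
Thus $s=H^{O(1)}$. Draw $l$ uniformly from the triples in $\{L,\dots,2L-1\}^3$ with greatest common divisor $1$. Let $\Lambda=\{u\in\mathbb Z^3:\langle l,u\rangle=0\}$.

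**Lemma 4.4.** *If $C_0$ is large enough, then with probability at least $1-C/H$:*

- *(i) every nonzero vector of $\Lambda$ has length at least $\sqrt L/H$;*
- *(ii) every integer $|m|\le K$ equals $\langle l,u\rangle$ for some $u\in\mathbb Z^3$ with $|u|\le C\sqrt LH$;*
- *(iii) under Condition 2, the covariance matrix of $(y_u)$ on any two adjacent cubes of side $s$ is at least $I/2$.*

Fix such an $l$. The *top blocks* are the cubes $sX+\{0,\dots,s-1\}^3$, indexed by $X\in\mathbb Z^3$. A top block is *admissible* if it lies in the slab. By (i), the vertices of two adjacent admissible top blocks carry distinct receivers.

On such a pair the field has the following property.

> **(D)** Conditionally on an auxiliary random variable, the $y_u$ are independent, and $\mathbb P(|y_u|\le t)\le2t^2$ for all $t>0$.

Under Condition 1 this is immediate. Under Condition 2, use (iii) to write $(y_u)$ as i.i.d. $\mathcal{CN}(0,1/2)$ variables plus an independent vector, and condition on that vector. Property (D) survives if we also condition on one $y_u$ taking a given value of modulus at least $1$.

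Work under the conditioning in (D). In Lemma 4.1, the event $\mu\le t<1$ requires three of sixteen independent values to have modulus at most $t$. Hence $\mathbb P(\mu\le t)\le Ct^6$ and $\mathbb E\mu^{-5}\le C$, so $\|\xi_0\|_{L^2}\le C\sigma$ on each edge.

The error $\xi_0(Q,Q')$ depends only on variables inside $Q\cup Q'$, so $\xi_0$ is local. Given $y$ and $V$, it is an odd function of the independent symmetric variables $\xi_e$, so it is symmetric.

Starting from $\psi_0$, apply Lemma 4.2 $J$ times with side $b$, and then once with side $\lceil H\rceil$. This produces $\psi_j=d\phi_j+\xi_j$ for $j\le J+1$, and $g_j,z_j$ for $j\le J$. The vertices at level $J+1$ are the top blocks. Locality and oddness pass from each level to the next.

For small $\sigma_0$, part (b) halves the error bound at each of the first $J$ steps. Thus $\|\xi_j\|_{L^2}\le C2^{-j}\sigma$ for $j\le J$, and in particular $\|\xi_J\|_{L^2}\le C\sigma H^{-4}$. Parts (a) and (c) now give
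$$\sum_{j\le J}\|z_j\|_{L^2}\le C\sigma,\qquad\|\xi_{J+1}\|_{L^2}\le\frac{C\sigma}{H^{3}},\qquad\mathbb P\big(|\xi_{J+1}|\ge\tfrac14\big)\le Ce^{-cH^2}.\tag{3}$$
These bounds are uniform over vertices, edges and the conditioning. They therefore also hold unconditionally.

### 4.4. Reconstruction

For each $|m|\le K'$, choose $u$ as in (ii). The receivers in its top block are within $6Ls\le K/H$ of $m$, so that block is admissible.

Consider the layer of top blocks
$$\Big(X_1,\ X_2,\ -\Big\lfloor\frac{l_1X_1+l_2X_2}{l_3}\Big\rfloor\Big),\qquad|X_1|,|X_2|\le N=\lceil C\sqrt LH/s\rceil .$$
They satisfy $0\le\langle l,X\rangle<2L$. When $X_1$ or $X_2$ increases by one, the new block of the layer is reached by one horizontal step and at most two vertical steps. Along this path $0\le\langle l,X\rangle\le4L$, so all its blocks are admissible. Summing $\psi_{J+1}$ along these paths gives an edge function on a planar grid.

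Apply Lemma 4.3 to that edge function. Extend the result from the layer to the top block $X$ of $u$ by summing $\psi_{J+1}$ along a vertical path. This path has at most $K/(sL)+2\le CH$ edges. Its blocks are admissible, because admissibility is an interval condition on $\langle l,X\rangle$.

Let $\Omega$ be the event that $\max_{|m|\le K}|y[m]|^2\le CH$ and that every top edge used has error below $1/4$. Gaussian tails and (3) give $\mathbb P(\Omega)\ge1-C/K$. On $\Omega$, the planar errors are below $3/4<\pi/4$, and we obtain
$$\hat\phi(X)=\phi_{J+1}(X)-\theta+\Delta,\qquad\Delta=\sum_Ef(E)\,\xi_{J+1}(E),\qquad\sum_Ef(E)^2\le CH .$$
Here $\theta=\phi_{J+1}(0)$ does not depend on $m$, and the weights $f$ are deterministic. We define $\Delta$ outside $\Omega$ by the same formula, taking representatives in $(-\pi,\pi)$ and replacing the angle $\pi$ by $0$.

Given $y$ and $V$, each term of $\Delta$ has mean zero, by oddness. Two terms are conditionally independent unless their blocks share a receiver.

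All blocks used lie within distance $C\sqrt LH$ of the origin. By (i), the planar lattice $\Lambda$ has at most $CH^4$ vectors of length $O(\sqrt LH)$. Each term is therefore correlated with at most $CH^4$ others, and (3) gives
$$\mathbb E\Delta^2\le CH^4\cdot H\cdot\sigma^2H^{-6}=C\sigma^2/H.\tag{4}$$

Let $Q_j$ be the level-$j$ block containing $u$. The estimator is
$$\hat y[m]=Y_u\exp\Big(i\hat\phi(X)+i\sum_{j=0}^Jg_j(Q_j)\Big).$$
The sum telescopes, so on $\Omega$,
$$\big|\hat y[m]-e^{-i\theta}y[m]\big|\le\big|Y_u-y_ue^{-i\phi_0(Q_0)}\big|+|y_u|\sum_j|z_j(Q_j)|+|y_u||\Delta| .$$
Each of the three terms has $L^2$ norm at most $C\sigma$ on $\Omega$:

- For the first, use Lemma 4.1, the moments of (2), and Hölder's inequality with $\mathbb E\mu^{-5}\le C$ and $\mathbb E|y_u|^{10}\le C$.
- For the second, use (3) directly when $|y_u|<1$. When $|y_u|\ge1$, use (3) conditionally on $y_u$, which is allowed because (D) persists.
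- For the third, use (4) and $|y_u|^2\le CH$.

Hence $\mathbb E[\mathrm{MSE}\cdot1_\Omega]\le C\sigma^2$, and Markov's inequality proves the theorem under Conditions 1 and 2. The construction visits $O(KH^2)$ vertices, at a cost of $H^{O(1)}$ each.

### 4.5. Few Targets

For a sequence $w$ on an integer interval, let $\|w\|_*$ be the supremum of $|\sum_{m\in S}w[m]e^{2\pi imt}|$ over real $t$ and subintervals $S$. The next lemma is a version of the adaptive filtering of Harchaoui et al. [14].

**Lemma 4.5.** *Let $g=f+w$ on an interval, where $f$ is a linear combination of at most $r$ exponentials $e^{2\pi imt}$ with real $t$, and $r\ge1$. Given $g$, $r$ and an integer $M\ge1$, a convex program finds $\hat f$ such that*
$$|\hat f[m]-f[m]|\le7r^2\|w\|_*/M$$
*at all points at distance at least $2M$ from the ends.*

Under Condition 3, take $l=(1,q,q^2)$ with $q=\lceil K^{1/3}\rceil$, and take $M=\lfloor K/(5H)\rfloor$. With probability at least $1-C/K$,
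$$K^{-2}\le|y[m]|^2\le CH\qquad\text{for all }|m|\le K.\tag{5}$$

Consider $V[m]$ and the three sequences $U(m-l_a,m)$ on $|m|\le K-q^2$. Given $y$, their means are sums of at most $k^2\le K^{1/20}$ exponentials.

Given a field satisfying (5), the Marcinkiewicz–Zygmund inequality bounds each noise sum in $\|\cdot\|_*$ by $C_p\sigma\sqrt{KH}$ in $L^p$. There are $O(K^2)$ subintervals. By Bernstein's inequality for trigonometric polynomials, it suffices to test $O(K)$ frequencies. Taking $p=1000$, we find that all four noise sequences have $\|\cdot\|_*\le\sigma K^{0.505}$ with probability at least $1-C/K$. Lemma 4.5 then estimates the four means with uniform error
$$\delta=C\sigma HK^{-0.395}.$$

For $|m|\le K-q^2-2M$, the base-$q$ digits of $|m|$ give a monotone path from $0$ to $m$ with at most $3q$ edges. Let the phase of $\tilde y[m]$ be the sum of the arguments of the filtered $U$ along this path. Let its modulus be the square root of the modulus of the filtered $V[m]$. Then
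$$\big|\tilde y[m]-e^{-i\phi(0)}y[m]\big|\le\frac\delta{|y[m]|}+\pi\delta|y[m]|\sum_{(n,n')\text{ on the path}}\frac1{|y[n]y[n']|}.$$

Each $|y[n]|^2$ is a standard exponential variable, so the expectation of $|y[n]|^{-2}$ restricted to (5) is at most $CH$. By the inequality $2/|yy'|\le|y|^{-2}+|y'|^{-2}$ and Markov's inequality, the errors of $\tilde y$ sum to at most $CKq\delta H^3$ with probability at least $1-C/H$.

This sum also bounds the $\|\cdot\|_*$ norm of the error. Apply Lemma 4.5 to $\tilde y$ with $r=K^{1/40}$. On $|m|\le K'$, the resulting error is at most
$$CK^{1/20}q\delta H^4\le C\sigma H^5K^{-1/100}\le\sigma .$$
This completes the proof. ∎

## 5. Proof of Theorem 2.2

### 5.1. Lower Bounds

The argument is of Mermin–Wagner type (see [11, 15]): a slow twist of the phases is nearly invisible in the data.

The field is $k$-periodic. On $\mathbb Z_k$, join $u$ to $u\pm(l_a-l_0)$ for each $a$. For $h:\mathbb Z_k\to[0,1]$, put
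$$\mathcal E(h)=\max_a\sum_{u\in\mathbb Z_k}\big(h(u-l_a)-h(u-l_0)\big)^2 .$$
In this subsection, constants may depend on $\kappa$, $P$ and $\eta$.

*The twists.* Fix a receiver $m$, and let $d(u)$ be the graph distance from its residue, possibly infinite. We construct $h$ with $h(m)=0$, with $h=1$ outside at most $\eta k$ residues, and with $\mathcal E(h)\le C/\rho_T$.

- For $T=2$, a ball of radius $R$ has at most $2R+1$ points. Take $h=\min(1,d/R)$ with $R=\lfloor\eta k/7\rfloor$, so that $\mathcal E(h)\le C/R$. The same choice works for the offsets $0,2,3$, whose balls have at most $6R+1$ points.
- For $T=3$, a ball of radius $R$ has at most $(2R+1)^2$ points. Take $h=\min(1,\log(1+d)/\log(1+R))$ with $R=\lfloor k^{1/4}\rfloor$. Summing over dyadic shells gives
$$\mathcal E(h)\le\frac C{\log^2R}\sum_{d(u)\le R}(1+d(u))^{-2}\le\frac C{\log R}.$$
- For $T\ge4$, take $h=1$ except at $m$. Then $\mathcal E(h)\le2$.

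*The effect on the data.* For $\tau\ge0$, the field $e^{i\tau h}y$ has the same law as $y$. Let $\mathbb Q_\tau$ be the joint law of $y$ and of data generated from $e^{i\tau h}y$. The intensity at receiver $n$ under mask $r$ is $|F^\tau_{n,r}|^2$, where
$$F^\tau_{n,r}=\sum_ac_{r,a}\,y[n-l_a]\,e^{i\tau(h(n-l_a)-h(n-l_0))}.$$
The Minkowski and Cauchy–Schwarz inequalities give
$$\|F^\tau_{n,r}\|_{L^4}\le C,\qquad\sum_{n,r}\|F^\tau_{n,r}-F^0_{n,r}\|_{L^4}^2\le C\tau^2\mathcal E(h).$$

Given $y$, the squared Hellinger distance for one observation is at most $(|F^\tau|^2-|F^0|^2)^2/\sigma^2$ for Gaussian noise, and at most $(|F^\tau|-|F^0|)^2/\sigma^2$ for Poisson noise. It is subadditive over independent observations. Averaging over $y$ gives
$$\mathrm{TV}(\mathbb Q_\tau,\mathbb Q_0)\le\frac{C\tau}{\sigma\sqrt{\rho_T}}.\tag{6}$$

*One phase difference.* Let $h(m')=1$, and let $\hat\alpha$ be any estimator of $\alpha=\arg y[m']-\arg y[m]$. Consider the events
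$$E_\tau=\{|\hat\alpha-\alpha-\tau|\le\delta\}.$$
By the invariance of the law of $y$, the probability $p=\mathbb Q_\tau(E_\tau)$ does not depend on $\tau$.

Take $\delta=c\min(1,\sigma\sqrt{\rho_T})$ and $\tau=3\delta j$ for $0\le j<\lceil1/\eta\rceil$. For small $c$, these events are disjoint and the right side of (6) is at most $\eta$. Each event has $\mathbb Q_0$-probability at least $p-\eta$, so $p\le2\eta$.

*The whole field.* Draw $m,m'$ independently and uniformly from $\{-K',\dots,K'\}$. Put $\hat\alpha=\arg\hat y[m']-\arg\hat y[m]$ and $\varepsilon=\eta\delta/2\pi$. Each of the following events has probability at most $2\eta$:

- The twist centered at $m$ has $h(m')\ne1$.
- One of $|y[m]|,|y[m']|$ is below $\sqrt\eta$.
- The MSE is at most $\varepsilon^2$, but at the optimal global phase the error at $m$ or $m'$ exceeds $\varepsilon/\sqrt\eta$.

Outside these events, $\mathrm{MSE}\le\varepsilon^2$ implies $|\hat\alpha-\alpha|\le2\pi\varepsilon/\eta=\delta$. Hence $\mathbb P(\mathrm{MSE}\le\varepsilon^2)\le8\eta$. Replacing $\eta$ by $\eta/8$ proves the lower bound. Since it holds for every design, it also holds for random designs.

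### 5.2. Upper Bounds

The estimate $\hat y=0$ has error at most $A^2$, so we may assume that $\sigma^2\rho_T$ is below a small constant. The case $T\ge4$ is then Theorem 2.1.

For $T=2,3$, use the masks (1) with one or two offsets. Under Condition 1, both $\sqrt{|V[m]|}-|y[m]|$ and the independent symmetric errors $\xi_e$ have $L^2$ norm at most $C\sigma$.

For $T=2$, take $l_1=1$ and sum $\psi$ along the array. The phase error has second moment at most $C\sigma^2K$.

For $T=3$, take $l_1=1$ and $l_2=2N+1$, where $N$ is the largest integer with $(2N+1)^2\le2K+1$. The map $u\mapsto u_1+l_2u_2$ sends $\{-N,\dots,N\}^2$ bijectively onto an interval of receivers containing $[-K',K']$. Gaussian tails, or Bernstein's inequality for Poisson sums, give
$$\mathbb P(|\xi_e|\ge\pi/4)\le Ce^{-c/\sigma^2}\le CK^{-2}.$$
So Lemma 4.3 applies with probability at least $1-C/K$, and its linear error term has variance at most $C\sigma^2\log K$. Markov's inequality finishes both cases. ∎

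## References

[1] K. Jaganathan, J. Saunderson, M. Fazel, Y. C. Eldar and B. Hassibi, "Phaseless super-resolution using masks," *ICASSP*, 2016.

[2] M. Cho, C. Thrampoulidis, W. Xu and B. Hassibi, "Phaseless super-resolution in the continuous domain," arXiv:1609.08522.

[3] F. Salehi, K. Jaganathan and B. Hassibi, "Multiple illumination phaseless super-resolution (MIPS) with applications to phaseless DoA estimation and diffraction imaging," arXiv:1701.03515.

[4] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: optimal sampling rate," arXiv:2608.02450.

[5] J.-F. Cai, Z. Jin, T. Wu and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825.

[6] A. S. Bandeira, Y. Chen and D. G. Mixon, "Phase retrieval from power spectra of masked signals," arXiv:1303.4458.

[7] M. A. Iwen, B. Preskitt, R. Saab and A. Viswanathan, "Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization," arXiv:1612.01182.

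[8] M. A. Iwen, S. Merhi and M. Perlmutter, "Lower Lipschitz bounds for phase retrieval from locally supported measurements," arXiv:1806.08262.

[9] D. J. Brady, T. J. Schulz and C. Wang, "Multiscale phase retrieval," arXiv:2012.04891.

[10] D. L. Fried, "Least-square fitting a wave-front distortion estimate to an array of phase-difference measurements," *J. Opt. Soc. Am.*, vol. 67, 1977.

[11] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, "Group synchronization on grids," arXiv:1706.08561.

[12] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," arXiv:1211.0290.

[13] T. Balaban, "Averaging operations for lattice gauge theories," *Comm. Math. Phys.*, vol. 98, 1985.

[14] Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," *COLT*, 2015.

[15] N. D. Mermin and H. Wagner, "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models," *Phys. Rev. Lett.*, vol. 17, 1966.

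[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

## 6. Proofs of the Lemmas

### 6.1. Proof of Lemma 4.1

Suppose first that $\sigma W\le\mu^2/20$. A vertex with $|y|\ge\mu$ has $V\ge0.9\mu^2$, and a vertex with $|y|<\mu/2$ has $V<\mu^2/2$. At most two vertices have $|y|<\mu$. Hence every vertex with $|y|<\mu/2$ is discarded.

On an edge between retained vertices with field values $y,y'$,
$$|\xi_e|\le\pi\sigma W\frac{1+|y|+|y'|}{|yy'|}\le\frac{8\pi\sigma W}{\mu^2}.$$
Paths have at most $13$ edges, which gives the first bound.

For the second, note that
$$\big|V_{u'}/|y_{u'}|^2-1\big|\le6\sigma W/\mu^2\le0.3,$$
so $V_{u'}\ge\sigma$. Thus $U(u',u)/\sqrt{V_{u'}}$ differs from $y_ue^{-i\phi(u')}$ by at most $C\sigma W(1+|y_u|)/\mu^2$. Adding the error along $\gamma$ gives the second bound.

Now suppose that $\sigma W>\mu^2/20$. The first bound is trivial. From $|y_{u'}|^2\le V_{u'}+\sigma W(1+|y_{u'}|)$ we get $|y_{u'}|^2\le5W^2\max(V_{u'},\sigma)$. Hence $|Y_u|\le CW^2(1+|y_u|)$, and the second bound follows from $1<20\sigma W/\mu^2$. ∎

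### 6.2. Proof of Lemma 4.2

*Construction.* For $u,u'\in X$, let $\gamma_{uu'}$ be the shortest path that changes the coordinates in the order $1,2,3$. Choose $w\in X$, breaking ties by a fixed order, to minimize
$$\operatorname{avg}_{u,u'\in X}\big|\psi(\gamma_{wu})+\psi(\gamma_{uu'})-\psi(\gamma_{wu'})\big|^2 .\tag{7}$$
Put $g(u)=\psi(\gamma_{wu})$.

Let $X'$ be the translate of $X$ by $b$ in a positive coordinate direction. Write $u^+$ for the translate of $u$, and $\gamma_u$ for the straight path from $u$ to $u^+$. Put
$$\Psi(X,X')=\arg\sum_{u\in X}\exp\big(i[g(u)+\psi(\gamma_u)-g(u^+)]\big),$$
using the first term alone if the sum vanishes.

The sums in (7) run over closed loops. So $w$ depends only on $\xi$, and it is unchanged when $\xi$ is replaced by $-\xi$. Let $\chi=\arg\sum_ue^{i\xi(\gamma_{wu})}$, with $\arg0=0$, and define
$$z(u)=\xi(\gamma_{wu})-\chi,\qquad\Phi(X)=\phi(w)-\chi .$$
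The stated identities then hold, with
$$\Xi=\arg\sum_{u\in X}\exp\big(i[z(u)+\xi(\gamma_u)-z(u^+)]\big).\tag{8}$$
Both $z$ and $\Xi$ are odd in $\xi$. Moreover, $\sum_u\sin z(u)=0$ on each block.

*Deterministic bounds.* Consider three families of paths: the $\gamma_{uu'}$ in $X$, those in $X'$, and the $\gamma_u$. Every path has at most $3b$ edges. In each family, a given edge lies on at most a fraction $b^{-2}$ of the paths, because it fixes two coordinates of the endpoints.

Write $\operatorname{Av}$ for the sum of the averages over the three families, and put
$$S_\gamma=\sum_{e\in\gamma}|\xi_e|,\qquad D=\operatorname{Av}\min(\pi,S_\gamma)^2 .$$
The mean of (7) over $w$ is at most $9D$. For the minimizing $w$, the triangle inequality therefore gives
$$\operatorname{avg}_{u,u'}|\xi(\gamma_{wu})-\xi(\gamma_{wu'})|^2\le16D .$$
The angle $\chi$ minimizes $\operatorname{avg}_u|e^{i\xi(\gamma_{wu})}-e^{i\chi}|^2$. Hence $\operatorname{avg}_u|z(u)|^2\le CD$ on both blocks.

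The average of the exponentials in (8) thus has real part at least $1-CD$. For its imaginary part, use
$$|\sin(\alpha+\beta)-\sin\alpha-\sin\beta|\le|\alpha||\beta|.\tag{9}$$
Since the averages of $\sin z$ vanish, the imaginary part is $\operatorname{avg}_u\sin\xi(\gamma_u)+O(D)$. It follows that
$$|\Xi|\le2\big|\operatorname{avg}_u\sin\xi(\gamma_u)\big|+CD,\qquad\text{and hence}\qquad|\Xi|^2\le CD.\tag{10}$$
When $D$ exceeds a small constant, both bounds follow instead from $|\Xi|\le\pi$.

*Part (a).* We have $\mathbb ED\le Cb^2v^2$ and $|z(u)|^2\le Cb^3D$. Together with (10), these give both bounds. The bound for $z$ uses only the paths inside its own block.

*Part (b).* Applying (9) along each straight path turns (10) into
$$|\Xi|\le2\Big|\sum_e\alpha_e\sin\xi_e\Big|+C\operatorname{Av}S_\gamma^2,$$
with deterministic weights $0\le\alpha_e\le b^{-2}$. There are at most $6b^3$ edges, and they split into six matchings. On each matching, the $\sin\xi_e$ are independent with mean zero. The first term therefore has $L^2$ norm at most $Cb^{-2}b^{3/2}v=Cb^{-1/2}v$.

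Each edge of a path touches at most two others, so
$$\operatorname{Av}S_\gamma^2\le9b^{-2}\sum_e|\xi_e|^2+\operatorname{Av}\sum_{\substack{e,e'\in\gamma\\ \text{vertex-disjoint}}}|\xi_e||\xi_{e'}| .$$
By independence, each product in the last sum has $L^2$ norm at most $v^2$. That term therefore has norm at most $Cb^2v^2$.

The remaining term has mean at most $Cbv^2$. Splitting it into matchings and using $\mathbb E|\xi_e|^4\le\pi^2v^2$ bounds its standard deviation by $Cb^{-1/2}v$. This proves (b).

*Part (c).* By (10),
$$|\Xi|^2\le C\operatorname{Av}S_\gamma\le Cb^{-2}\sum_e|\xi_e| .$$
If $|\Xi|\ge1/4$, then $\sum|\xi_e|/\pi\ge cb^2$ on one of the six matchings. By convexity, $\mathbb E\exp(|\xi_e|/\pi)\le1+v\le\exp(v)$. Independence and Markov's inequality give (c). ∎

### 6.3. Proof of Lemma 4.3

Choose real representatives $\tilde\psi_e$ of $\psi_e$ whose circulation around every unit square lies in $(-\pi,\pi]$. To do so, choose them arbitrarily on the horizontal edges and the leftmost column. Then fix the right edge of each square, moving from left to right.

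The circulation of $\tilde\psi-\xi$ around a square is a multiple of $2\pi$ with modulus below $2\pi$, so it is zero. Thus $\tilde\psi-\xi$ is the gradient of a real function congruent to $\phi-\phi(0)$.

Let $f_u$ be the unit current flow from $0$ to $u$, and put $\hat\phi(u)=\sum_ef_u(e)\tilde\psi_e$. This gives the stated identity. The energy $\sum_ef_u(e)^2$ is the effective resistance between two vertices of a square grid, which is $O(\log N)$ [16, Chapter 2].

Finally, $\hat\phi$ is the least-squares potential of $\tilde\psi$. It solves a discrete Neumann problem and can be computed by the fast cosine transform. ∎

### 6.4. Proof of Lemma 4.4

For large $L$, independent uniform offsets have greatest common divisor $1$ with probability at least $1/2$. It therefore suffices to bound the failure probabilities of (i) and (iii) for independent offsets.

(i) Let $u$ be a primitive vector with $\|u\|_\infty=|u_3|=R\le L$; the other coordinates are treated in the same way. The congruence $u_1l_1+u_2l_2\equiv0\pmod R$ holds for exactly $R$ pairs of residues, each of probability at most $4/R^2$. The equation $\langle l,u\rangle=0$ then determines $l_3$. Hence
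$$\mathbb P(u\in\Lambda)\le\frac4{RL}.$$
There are $O(R^2)$ vectors with $\|u\|_\infty=R$. Summing over $R\le\sqrt L/H$ gives $O(H^{-2})$.

(ii) Since the offsets are coprime, $\Lambda$ has covolume $|l|\le4L$, and every integer $m$ is a value of $\langle l,\cdot\rangle$. By (i) and Minkowski's second theorem, $\Lambda$ contains two independent vectors of length at most $C\sqrt LH$. Subtracting multiples of them brings a solution of $\langle l,u\rangle=m$ within $C\sqrt LH$ of the point $ml/|l|^2$. That point has length at most $K/L=H^{O(1)}$.

(iii) The covariance at displacement $u\ne0$ is $\Gamma(u)=\sum_jp_je^{-2\pi i\langle l,u\rangle t_j}$. Suppose $\|u\|_\infty<2s$, and let $n$ be a nonzero coordinate of $u$. Summing the geometric series over the corresponding offset gives
$$\mathbb E_l|\Gamma(u)|^2\le\sum_{j,j'}p_jp_{j'}F(t_j-t_{j'}),\qquad F(t)=\min\Big(1,\frac1{2L\operatorname{dist}(nt,\mathbb Z)}\Big).$$
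The function $F$ has integral at most $CH/L$ and total variation at most $4s$. So its suprema over $K$ equal arcs partitioning the circle sum to at most $CKH/L+4s\le CsH^2$.

Condition 2 now gives $\mathbb E_l|\Gamma(u)|^2\le CsH^{2-C_0}$. By Markov's inequality and a union bound, all these covariances have modulus at most $1/(4s^3)$, except with probability $Cs^{10}H^{2-C_0}$. This is at most $C/H$ when $C_0$ is large.

The covariance matrix has $2s^3$ rows and unit diagonal. Gershgorin's theorem gives (iii). ∎

### 6.5. Proof of Lemma 4.5

Let $\mathcal H$ be the convex set of filters $h$ supported in $(-M,M)$ whose transfer functions satisfy $\int_0^1|\hat h|\le r/M$. Every $h\in\mathcal H$ satisfies $\|h\|_1\le2r$. By Fourier inversion, it also satisfies
$$|(h*w')[m]|\le(r/M)\|w'\|_*\tag{11}$$
for every sequence $w'$ and every $m$ at distance at least $M$ from the ends of its interval.

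Let $\mathbf v(t)=(e^{2\pi int})_{0\le n<M}$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf v(t)$ at the frequencies of $f$, and define
$$\hat h_0(t)=\|\Pi\mathbf v(t)\|^2/M .$$
This trigonometric polynomial is nonnegative, has integral at most $r/M$, and equals $1$ at those frequencies. So $h_0\in\mathcal H$, and $h_0$ reproduces every sum of exponentials with those frequencies.

Choose $h\in\mathcal H$ to minimize $\|g-h*g\|_*$ on the interval shortened by $M$ at each end, and put $\hat f=h*g$. Comparison with $h_0$ bounds the minimum by $(1+2r)\|w\|_*$. Hence
$$\|f-h*f\|_*\le2(1+2r)\|w\|_* .$$
The sequence $f-h*f$ is reproduced by $h_0$. Apply (11) to $h_0*(f-h*f)$ and to $h*w$. This gives
$$|\hat f[m]-f[m]|\le\frac rM(3+4r)\|w\|_*\le\frac{7r^2}M\|w\|_* .\qquad∎$$
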